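# Spectral Regions of Stochastic Zero Patterns: A General Reduction and a Complete Characterization for Tree-Like Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigenvalue region of stochastic matrices with prescribed zeros has so far been determined one family at a time. We prove a structure theorem for every zero pattern. The nonzero part of the region is a finite union of regions of minors of two kinds: elementary ones, described by a triangle condition, and skeletons, in which two arcs enter and two arcs leave every state. Off finitely many rays, the boundary lies on curves defined by one system of equations on the skeletons. This system extends Ito's equation for the Karpelevich arcs and supplies realizing probabilities. For tree-like patterns, which include all Hessenberg patterns, the only skeletons needed are cacti and doubled cycles, and we obtain necessary and sufficient conditions for membership. No cactus or doubled cycle can be omitted in general. Outside this class, every simple Hamiltonian planar cubic bipartite graph gives a further indispensable skeleton.

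## 1 Introduction

Karpelevich's theorem describes the possible eigenvalues of a Markov chain with a given number of states [1–3]. A model usually specifies more, namely which transitions can occur. Ran and Teng [4] studied the effect of this information in dimension three and conjectured an answer for the 4-cycle with loops. Their conjecture was proved in [5, 6], and the $n$-cycle with loops was settled in [7].

These proofs use the fact that the characteristic equation of a cycle with loops is a single product. Adding chords destroys that form. The general question is which configurations of transitions are needed to produce the eigenvalues of a pattern.

We reduce every pattern to configurations with two incoming and two outgoing transitions at each state, and we derive their boundary equations. For tree-like patterns we determine exactly which configurations are needed and give a membership test for each.

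Section 2 reviews earlier work. Section 3 states the results and outlines the argument, and Section 4 discusses their scope. The Appendix contains the proofs.

## 2 Mathematical Background

### 2.1 Spectral Regions of Zero Patterns

Let $G$ be a finite digraph with an arc leaving every vertex. Write $\Theta(G)$ for the set of nonzero eigenvalues of row-stochastic matrices whose entries vanish outside $G$. This set is closed in $\mathbb C\setminus\{0\}$. Requiring all permitted entries to be positive gives a dense subset, by continuity of eigenvalues. All cycles in digraphs are directed and simple, and loops count as cycles.

### 2.2 The Trigonometric Method

The method of Dmitriev and Dynkin [1], as used in [5–7], treats an equation $w_1\cdots w_k=c$ in which each factor moves along a line. The arguments of the factors have a fixed sum modulo $2\pi$, and $\log|w_j|$ is convex in $\arg w_j$. Convexity then gives the exact range of the modulus. We use this method after reducing the pattern to such products.

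### 2.3 Earlier Results

Exact regions are known for Leslie matrices [9], for cycles with loops [5–7], and for a family with two random states [8]. All three are Hessenberg patterns, up to relabeling. For an arbitrary pattern, Kellogg and Stephens [10] give an inclusion region in terms of the longest cycle.

Matrices realizing the unrestricted boundary are studied in [11, 12]. In that setting, extremal matrices of least order have at most two entries per row [13, Lemma 3.2]. Reductions to two or three terms by Carathéodory's theorem also occur in [8].

### 2.4 Contribution

Theorems 1 and 2 apply to every zero pattern. Theorem 3 characterizes the region of every tree-like pattern, and Theorem 4 shows that its list of skeletons is exact.

We use the butterfly minors of [14], with lengths added. Our tree-like condition is Wiederrecht's hypertree condition [15], which characterizes directed treewidth one for strongly connected digraphs. The proof of Theorem 4 uses Kasteleyn's signs [16] and the half-plane criterion familiar from ray patterns [17].

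## 3 The Characterization

### 3.1 Setting Up the Theorems

From now on, a *pattern* may have parallel arcs, and each arc $e$ has a positive integer length $\ell_e$. Every vertex has an outgoing arc. A *weighting* $p$ assigns a probability distribution to the arcs leaving each vertex. Put

$$
D(p,\lambda)=\det(I-M),\qquad M_{jk}=\sum_{e:\,j\to k}p_e\lambda^{-\ell_e},
\tag{1}
$$

and let $\Theta(G)$ be the set of $\lambda\ne0$ for which $D(p,\lambda)=0$ for some $p$. Unit lengths give the definition in Section 2.1. A longer arc stands for a deterministic path. The length of a cycle $C$ is written $\ell(C)$.

A *minor* is obtained by repeating the following operations.

- Pass to a nonempty subgraph that is itself a pattern.
- Contract a non-loop arc $j\to k$ that is the only arc entering $k$. This removes $k$ and replaces each path $j\to k\to w$ by one arc of the same total length.
- Contract a non-loop arc $j\to k$ that is the only arc leaving $j$. This removes $j$ and replaces each path $w\to j\to k$ in the same way.

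An *elementary* pattern has a main vertex with at most three outgoing arcs, including a loop. All of them are loops, except possibly one *exit* to a second vertex whose only outgoing arc is a loop. There are no other vertices.

A *skeleton* is a strongly connected pattern with all indegrees and outdegrees equal to two. The smallest is the *rose*, a single vertex with two loops. Two operations enlarge a skeleton.

- *Loop insertion* subdivides an arc and attaches a loop to the new vertex.
- *Doubling* splits a vertex into $a$ and $b$, joined by two parallel arcs $a\to b$. The old incoming arcs enter $a$, and the old outgoing arcs leave $b$.

A *cactus* is obtained from the rose by loop insertions. A *braid* is obtained by doublings, so it is a cycle with every arc doubled. The lengths are arbitrary in both cases.

A digraph is *tree-like* if there is an undirected tree on its vertex set in which the vertex set of every cycle is connected. The tree need not be a subgraph. Hessenberg patterns are tree-like, using a path. So are patterns in which one vertex meets every cycle other than a loop, using a star.

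### 3.2 Arbitrary Patterns

**Theorem 1 (Reduction).** For every pattern $G$,

$$
\Theta(G)=\bigcup_H\Theta(H),
$$

where $H$ ranges over the minors of $G$ that are elementary or are skeletons.

A *circulation* on a skeleton $H$ assigns complex numbers $z_e$ to the arcs so that the incoming and outgoing sums agree at each vertex $j$. Call their common value $z_j$. For $\operatorname{Re}w>0$, write $\widehat w=w/\operatorname{Re}w$. Let $\Gamma(H)$ be the set of $\lambda$ for which some circulation with all $\operatorname{Re}z_e>0$ satisfies

$$
\lambda^{\ell(C)}=\frac{\prod_{j\in V(C)}\widehat z_j}{\prod_{e\in E(C)}\widehat z_e}
\qquad\text{for every cycle }C\text{ of }H.
\tag{2}
$$

**Theorem 2 (Boundary equations).**

1. For every skeleton $H$, the set $\Gamma(H)$ is a semialgebraic subset of $\Theta(H)$ of dimension at most one. A solution of (2) is realized by $p_e=\operatorname{Re}z_e/\operatorname{Re}z_j$, where $e$ leaves $j$.
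2. For every pattern $G$, each nonzero boundary point $\lambda$ of $\Theta(G)$ either satisfies $\lambda^{\ell(C)}>0$ for a cycle $C$ of $G$, or lies in $\Gamma(H)$ for a skeleton minor $H$.

### 3.3 Tree-Like Patterns

In a cactus, each vertex lies on exactly two cycles, and joining cycles that share a vertex gives a tree. Suppose the cactus has at least two vertices, and root this tree at a cycle that is not a loop. Of the two cycles through $j$, let $C_j$ be the one farther from the root. Put $\operatorname{ch}(C)=\{j\in V(C):C_j\ne C\}$.

The *sector test* forms the following sets, working from the leaves to the root:

$$
\begin{aligned}
Z(C)&=\lambda^{-\ell(C)}\prod_{j\in\operatorname{ch}(C)}W_j,\\
K_j&=[0,\infty)\cdot\bigl(1-Z(C_j)\bigr),\\
W_j&=\{0\}\cup\{1/w:w\in1+K_j\}.
\end{aligned}
\tag{3}
$$

Products of sets are taken pointwise, and the empty product is $\{1\}$. The test accepts as soon as $1\in Z(C)$ or $-1\in K_j$, and otherwise rejects. Until it accepts, each $K_j$ is a closed sector, so only two angles pass from a cycle to its parent.

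**Theorem 3 (Spectral region of a tree-like pattern).** Let $G$ be tree-like and $\lambda\ne0$. Then $\lambda\in\Theta(G)$ if and only if $G$ has one of the following minors:

1. an elementary pattern for which $1$ lies in the convex hull of the numbers $\lambda^{-\ell_e}$, taken over the loops at the main vertex, together with $0$ if there is an exit;
2. a braid on $k\ge2$ vertices, with pairs of lengths $(a_j,b_j)$, for which
$$
1\in\prod_{j=1}^k[\lambda^{-a_j},\lambda^{-b_j}];
$$
3. a cactus on at least two vertices for which the sector test accepts.

Moreover:

- in Theorem 2(2), the skeleton can be taken to be a cactus or a braid;
- for a Hessenberg zero pattern, case 2 does not occur;
- if $G$ has no two vertex-disjoint cycles, case 3 does not occur.

Step 9 of the Appendix evaluates the products in cases 2 and 3 by the trigonometric method.

### 3.4 Sharpness

A skeleton $H$ determines a cubic bipartite multigraph $B(H)$. It has vertices $j^+,j^-$ and a *diagonal edge* $j^+j^-$ for each vertex $j$ of $H$. It also has an *arc edge* $j^+k^-$ for each arc $j\to k$.

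**Theorem 4 (Indispensable skeletons).** Let $H$ be a skeleton on at least two vertices, with lengths still to be chosen.

1. Suppose that $B(H)$ is planar and that its arc edges form a single cycle. This holds for every cactus. Let $0<|\lambda|<1$, with $\arg\lambda/\pi$ irrational. There are lengths for which $\lambda$ is interior to $\Theta(H)$, while the region of every proper minor misses the entire ray through $\lambda$.
2. If $H$ is a braid, there are lengths for which some point of $\Theta(H)$ belongs to the region of no proper minor.

Every simple Hamiltonian planar cubic bipartite graph occurs in part 1: take the edges outside a Hamiltonian cycle as the diagonal edges. The resulting skeleton has no loops or parallel arcs, so the conclusion of Theorem 3 fails for it with these lengths.

### 3.5 The Proof Strategy

Fix $\lambda$ and take a smallest minor that realizes it. Every realization on this minor uses all arcs, so no realization can be deformed until a probability vanishes. An open-and-closed argument and a degree count then give Theorem 1. At a boundary point, the first-order conditions turn the left and right eigenvectors into the circulation in (2).

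A tree-like skeleton is built by loop insertions and doublings. The main point in Theorem 3 is that a minimal realization cannot use both operations. We reduce this to a three-state pattern, which is excluded by a convexity property of inscribed angles.

## 4 Discussion

### 4.1 Relation to the Known Arcs

Consider the cactus formed by a cycle of length $\ell$ with $k$ loops of length $a$, and suppose $\lambda^a$ is nonreal. For a loop $e$ at $j$, equation (2) reads $\lambda^a=\widehat z_j/\widehat z_e$. Both hatted numbers have real part one, so $\lambda$ determines them. The circulation is constant on the main cycle. All loops therefore have the same probability $q$, and

$$
(1-q\lambda^{-a})^k=(1-q)^k\lambda^{-\ell}.
$$

This is the form of Ito's equation [3]. For $a=1$ and $\ell=4$, the cases $k=4$ and $k=1$ give the two boundary families in [5].

### 4.2 Limitations

1. **General patterns:** We do not determine the region of every skeleton. Theorem 4 shows that a full list must be much larger than the one in Theorem 3.
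2. **Visible arcs:** The curves in Theorem 2 cover the boundary off the exceptional rays, but parts of them may be interior. The papers [7, 8] also identify and order the visible arcs for their families.
3. **Size:** A pattern can have exponentially many minors. We do not claim a polynomial-time test.

## Appendix: Proofs

### 1) Gains and minors

In (1), allow arbitrary nonzero complex *gains* $g_e$ in place of $\lambda^{-\ell_e}$. Gains multiply under contraction. A weighting with $D(p)=0$ is a *zero*, and a pattern with a zero is *singular*. We use the expansion

$$
D(p)=\sum_{\mathcal C}\ \prod_{C\in\mathcal C}\Bigl(-\prod_{e\in C}p_eg_e\Bigr),
\tag{4}
$$

where $\mathcal C$ ranges over families of vertex-disjoint cycles, including the empty family.

**Lemma 1.** A contraction does not change whether a pattern is singular. A pattern with a singular minor is singular.

*Proof.* The vertex removed by a contraction has no loop, so its diagonal entry in $I-M$ is $1$. The Schur complement at this entry is the matrix of the contracted pattern. Each new arc has the product of the weights of the two arcs it replaces, and every weighting of the contracted pattern arises in this way.

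Extend a weighting of a subpattern by giving weight zero to the omitted arcs leaving its vertices, and arbitrary weights at the other vertices. The resulting matrix is block triangular, so a zero extends to a zero. ∎

Contraction also gives a length-preserving bijection between cycles.

### 2) Minimal realizations: proof of Theorem 1

Call a singular pattern *critical* if no proper minor is singular. Every singular pattern has a critical minor. A critical pattern has no contractible arc, and all weights of each of its zeros are positive. Theorem 1 follows from Lemma 1 and the next lemma.

**Lemma 2.** A critical pattern $H$ is elementary or is a skeleton.

*Proof.* The determinant factors over the strong components. Choose a component $S$ whose factor $D_S$ has a zero. This factor depends only on the weights of arcs with tail in $S$. Every vertex outside $S$ therefore has outdegree one. Its outgoing arc is a loop, since otherwise it could be contracted. In particular, no arc enters $S$ from outside.

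Fix $j\in S$. Linearity in row $j$ gives

$$
D_S=\sum_{e\text{ leaving }j}p_eD_e,
$$

where $D_e$ is the value obtained by concentrating that row on $e$. By Carathéodory's theorem and the positivity of all zeros, $j$ has outdegree at most three.

If $S=\{j\}$, all non-loop arcs give the same value $D_e=1$, so there is at most one of them. Minimality shows that $H$ is elementary.

Suppose $|S|\ge2$. Since nothing can be contracted, every vertex of $S$ has indegree and outdegree at least two. Assume that $j$ has outdegree three. Let $Q$ be the set of weight choices at the other vertices of $S$ for which $0$ lies in the convex hull of the three numbers $D_e$. This set is closed and nonempty.

At a point of $Q$, the origin cannot lie on a segment joining two of the $D_e$, since that would give a zero with a vanishing weight. It lies inside a nondegenerate triangle. Thus $Q$ is also relatively open, and so it is the whole product of simplices. This includes a choice with a vanishing weight, a contradiction.

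There are now exactly $2|S|$ arcs with tail in $S$. Every indegree in $S$ is at least two, so all these arcs end in $S$ and every indegree equals two. Hence $S$ is a singular skeleton, and $H=S$. ∎

### 3) Null vectors

The weightings of a skeleton on $n$ vertices form a cube $[0,1]^n$. Call the skeleton, with its gains, *tight* if $D$ has a zero in the cube but none on its boundary. Critical skeletons are tight. Write $h(e)$ for the head of $e$.

**Lemma 3.** At a zero of a tight skeleton, $\operatorname{adj}(I-M)=vu^{\mathsf T}$, where $Mv=v$, $u^{\mathsf T}M=u^{\mathsf T}$, and no coordinate of $u$ or $v$ vanishes.

*Proof.* Let $e,e'$ leave $j$. We have $p_eD_e+p_{e'}D_{e'}=0$ and $D_e\ne0$. The derivative $\partial_jD=D_e-D_{e'}$ is therefore nonzero. By Jacobi's formula the adjugate is nonzero, so it has the stated form, and

$$
\partial_jD=-u_j\bigl(g_ev_{h(e)}-g_{e'}v_{h(e')}\bigr).
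\tag{5}
$$

Thus $u_j\ne0$.

Suppose $v_k=0$, and let $f,f'$ enter $k$. Let $\nu>0$ be the stationary distribution of $p$. For $0<t<1$, replace $p_f$ by $tp_f$, and increase $p_{f'}$ so that $\nu$ remains a left fixed vector. Only column $k$ of $M$ changes, so $Mv=v$ still holds.

The modified nonnegative matrix is irreducible with Perron root $1$. Let $r>0$ be its right Perron vector. Multiplying the weight of each arc $j\to j'$ by $r_{j'}/r_j$ gives a weighting $p^{(t)}$. This is a diagonal similarity, so $D(p^{(t)})=0$.

A cycle through $f$ avoids $f'$, and the product of its weights tends to zero with $t$. Any limit point of $p^{(t)}$ as $t\to0$ is thus a boundary zero, a contradiction. ∎

### 4) The boundary: proof of Theorem 2

*Part 1.* With the stated weights, (2) says that $p_e\lambda^{-\ell_e}$ and $z_e/z_j$ have the same product around every cycle. By (4), they give the same determinant. The matrix formed from the numbers $z_e/z_j$ has row sums one, so this determinant vanishes.

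The solutions $(z,\lambda)$ form a semialgebraic set, which we split into finitely many smooth strata. On each stratum, differentiate (2) logarithmically. Since $H$ is strongly connected, $z$ is a complex linear combination of cycles. Taking the same combination of the differentiated equations gives

$$
\Bigl(\sum_e\ell_ez_e\Bigr)\frac{d\lambda}{\lambda}
=\sum_j(\operatorname{Re}z_j)\,d\widehat z_j-\sum_e(\operatorname{Re}z_e)\,d\widehat z_e.
$$

The right side is purely imaginary, and $\sum_e\ell_ez_e$ has positive real part. The projection to $\lambda$ therefore has real rank at most one. Its image is semialgebraic and has measure zero by Sard's theorem, so its dimension is at most one.

*Part 2.* Let $\lambda\neq 0$ be a boundary point with no $\lambda^{\ell(C)}$ positive, and take a critical minor $H$. By Lemma 1, $\lambda$ is not interior to $\Theta(H)$.

If $H$ is elementary with three arcs at its main vertex, then $1$ lies inside a nondegenerate triangle. This persists for nearby $\lambda$, which is impossible. A single loop, with or without an exit, forces some $\lambda^{\ell(C)}>0$. The remaining elementary pattern is the rose. Thus $H$ is a tight skeleton.

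Fix a zero. If two derivatives $\partial_jD$ were independent over $\mathbb R$, the implicit function theorem would make $\lambda$ interior to $\Theta(H)$. By (5), we can therefore rescale $u$ so that

$$
y_e=u_jg_ev_{h(e)}
$$

has the same real part $\nu_j$ on both arcs leaving $j$, for every $j$. Put $z_e=p_ey_e$. The two eigenvector equations show that $z$ is a circulation with $z_j=u_jv_j$. Multiplication around a cycle gives

$$
\lambda^{\ell(C)}=\frac{\prod_{j\in V(C)}z_j}{\prod_{e\in E(C)}y_e}.
\tag{6}
$$

Taking real parts of the circulation equations shows that $\nu$ is a left fixed vector of the irreducible stochastic matrix given by $p$. It is either zero or of one strict sign.

If $\nu=0$, all $y_e$ and $z_j$ are purely imaginary. Every cycle gain is then real by (6), and hence negative. Equation (4) gives $D\ge1$, a contradiction. We may therefore assume $\nu>0$. Now $\operatorname{Re}z_e>0$, $\widehat z_e=y_e/\nu_j$ and $\widehat z_j=z_j/\nu_j$, so (6) is (2). ∎

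### 5) The structure of tree-like skeletons

**Lemma 4.** Minors of tree-like patterns are tree-like. A tree-like skeleton on at least two vertices has a loop or a pair of parallel arcs.

*Proof.* In this proof we allow vertices without outgoing arcs. Let $T$ be a tree as in the definition. Deleting arcs preserves the condition. When a vertex is deleted, merge it with a neighbor in $T$.

Suppose a contraction removes $k$ and keeps the other end $j$. Every cycle through $k$ contains $j$. It therefore contains the neighbor $k'$ of $k$ on the path to $j$ in $T$. Merging $k$ into $k'$ gives a suitable tree for the contracted digraph. This proves the first assertion.

A strongly connected tree-like digraph on at least three vertices has a vertex whose deletion destroys strong connectivity. Indeed, every non-loop cycle through a leaf of $T$ contains its neighbor in $T$, and we delete that neighbor.

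The second assertion is immediate for two vertices. Let $H$ have at least three. Call a nonempty vertex set $A$ a *side* if there is $w\notin A$, with $A\cup\{w\}\ne V(H)$, such that all arcs leaving $A$ end at $w$, or all arcs entering $A$ start at $w$. Sides exist by the preceding paragraph.

Choose a smallest side $A$. Reversing all arcs if necessary, assume that the arcs leaving it end at $w$. Then $A$ is strongly connected, since otherwise a sink component would be a smaller side. If $|A|=1$, its vertex has a loop or two arcs to $w$, as required.

Suppose $|A|\ge2$, and put $R=V(H)\setminus(A\cup\{w\})$. Every vertex of $R$ can be reached from $w$ without entering $A$. Choose a tree directed away from $w$ that spans $R\cup\{w\}$. Delete the other arcs with head in $R$, and contract this tree into $w$. We obtain a strongly connected tree-like digraph $H'$ on $A\cup\{w\}$.

Choose $w'$ such that $H'-w'$ is not strongly connected. Since $A$ is strongly connected, $w'\ne w$. The digraph $H'-w'$ has distinct source and sink components, and one of them omits $w$. That component is a side of $H$ contained in $A\setminus\{w'\}$, a contradiction. ∎

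Deleting the loop, or one of the parallel arcs, and then contracting gives a smaller skeleton. Thus each tree-like skeleton other than the rose arises from a tree-like skeleton by loop insertion or doubling.

### 6) The three-state obstruction

Let $F$ have vertices $a,b,c$, two arcs $a\to b$, single arcs $b\to a$, $b\to c$ and $c\to a$, and a loop at $c$.

**Lemma 5.** No choice of nonzero gains makes $F$ tight.

*Proof.* Suppose $F$ is tight. By a diagonal similarity, assume that $b\to a$ has gain $1$. Let $g_1,g_2$ be the gains of the parallel arcs, $g$ the gain of the path $b\to c\to a$, and $\gamma$ the gain of the loop. Let $s,q,t$ be the weights of the first parallel arc, of $b\to c$, and of the loop. Set

$$
x=sg_1+(1-s)g_2,\qquad y=\frac{1-t\gamma}{(1-t)g}.
$$

For $t<1$,

$$
D=(1-t)\,g\,\bigl(y-(1-q)xy-qx\bigr).
\tag{7}
$$

At a zero, Lemma 3 gives $x,y\ne0$, and the equation becomes

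$$
\frac1x-1=q\Bigl(\frac1y-1\Bigr).
\tag{8}
$$

We have $g_1\ne g_2$ and $\gamma\ne1$, and $y\ne1$ at each zero. Otherwise $s$, $t$ or $q$, respectively, could be moved to $0$. Hence $x$ and $y$ move injectively, with nonzero speed, along lines $L_x$ and $L_y$. Also $x\neq1$ at each zero.

*There is no zero with $x$ real.* At such a zero, $y$ is real too. If both lines are the real axis, then $D/g$ is real on the whole cube by (7). It takes opposite signs at the two ends of a coordinate segment through the zero. The boundary of the cube is connected, so it contains a zero, a contradiction.

If $L_y$ is not the real axis, fix $s$. On the resulting square, (8) forces $y$ to be real, so there is exactly one zero. At that zero, the derivative of the right side of (8) in $q$ is real and nonzero, while its derivative in $t$ is nonreal. Thus $D$ has winding number $\pm1$ around the boundary of the square. This loop is contractible in the boundary of the three-dimensional cube, where $D\ne0$, a contradiction. If $L_x$ is not the real axis, fix $t$ and argue in the same way.

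*There is no zero with $x$ nonreal.* For nonreal $w$, put $\psi(w)=|\operatorname{Arg}(1/w-1)|\in(0,\pi)$. Then

$$
\cot\psi(w)=\frac{\operatorname{Re}w-|w|^2}{|\operatorname{Im}w|}.
$$

In each of the upper and lower half-planes, the condition $\psi\le\beta$ describes the part of a closed disc in that half-plane, with equality on its circle. A line through a point of a circle has points outside the disc arbitrarily nearby. Hence $\psi$ has no local maximum along a line at a nonreal point.

The zero set is compact, and we have excluded real values. Choose a zero maximizing $\beta=\psi(x)=\psi(y)$. For sufficiently small $\varepsilon>0$, the intermediate value theorem gives nearby points $x'\in L_x$ and $y'\in L_y$ with

$$
\psi(x')=\psi(y')=\beta+\varepsilon.
$$

They lie in the same half-plane, so $1/x'-1$ and $1/y'-1$ have the same argument. Their ratio is close to $q$ and therefore lies in $(0,1)$. By (8), this is a zero with a larger value of $\beta$, a contradiction. ∎

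### 7) Only cacti and braids remain

Call a skeleton *admissible* if it is tight for some nonzero gains.

**Lemma 6.** Undoing a loop insertion or a doubling preserves admissibility. Every admissible tree-like skeleton is a cactus or a braid.

*Proof.* Fix a zero. To undo a doubling, freeze the weights on the two parallel arcs, replace them by one arc with their weighted mean gain, and contract. This gain is $v_a/v_b$, which is nonzero by Lemma 3.

To undo a loop insertion, freeze the weight $t$ of the loop, whose gain is $\gamma$. Lemma 3 and the eigenvector equation at that vertex give $1-t\gamma\ne0$. Eliminating the vertex multiplies the gain of the path through it by $(1-t)/(1-t\gamma)$.

In both cases, the new determinant is a nonzero constant times the restriction of $D$ to a slice through the zero. The boundary of the slice lies in the boundary of the cube. The smaller skeleton is therefore tight.

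For the second assertion, use induction and Step 5. The rose and both of its enlargements are cacti or braids. It remains to exclude two cases.

*A doubling of a cactus on at least two vertices.* The cactus has loops at two different vertices, so one loop is away from the doubled vertex. Undo such loop insertions until the underlying cactus has two vertices. The result is $F$.

*A loop insertion in a braid on at least two vertices.* Undo the doublings at intact pairs of parallel arcs until two braid vertices remain. The result is again $F$.

Either case would make $F$ admissible, contrary to Lemma 5. ∎

### 8) The membership tests: proof of Theorem 3

By Lemmas 2, 4 and 6, a critical minor of $G$ is elementary, a braid or a cactus. This also proves the boundary assertion, since Step 4 uses a critical minor.

For elementary patterns and braids, the tests follow directly from (1). If the second vertex of an elementary pattern supplies the vanishing factor, its loop is itself an elementary minor that passes test 1.

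For a cactus, let $q_j$ be the weight of the arc leaving $j$ along $C_j$. Eliminate the vertices from the leaves toward the root. As long as the earlier pivots are nonzero, the pivot at $j$ is $d_j=1-q_jT(C_j)$, where

$$
T(C)=\lambda^{-\ell(C)}\prod_{k\in\operatorname{ch}(C)}\frac{1-q_k}{d_k}.
$$

If $q_j=1$, then $d_j=1-T(C_j)$. Otherwise,

$$
\frac{d_j}{1-q_j}=1+\frac{q_j}{1-q_j}\bigl(1-T(C_j)\bigr).
$$

Assume inductively that $T(C_j)$ ranges over $Z(C_j)$. Then $d_j$ can vanish exactly when $1\in Z(C_j)$ or $-1\in K_j$. If it cannot vanish, $(1-q_j)/d_j$ ranges over $W_j$. Different branches use independent weights, so the induction continues. At the root $C_0$,

$$
D=\bigl(1-T(C_0)\bigr)\prod_jd_j.
$$

Thus rejection excludes a zero, and acceptance at the root produces one.

Suppose instead that the test first accepts at $j$. Let $S$ consist of $j$ and its descendants, and choose their weights so that $d_j=0$. The principal determinant on $S$ vanishes. The other cycle through $j$ has a vertex $k\notin S$. Give weight zero to the arc of that cycle leaving $k$. No cycle of positive weight now meets both $S$ and its complement, so (4) factors and $D=0$.

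Two assertions remain. In a Hessenberg pattern, after reversing the labels if necessary, every cycle has the form $j\to j+1\to\cdots\to k\to j$. Its closing arc lies on no other cycle. The property that each cycle has such a private arc passes to minors: if a private arc is contracted, the arc of that cycle merged with it is also private. A braid on at least two vertices lacks this property.

Finally, cycles that meet still meet after a contraction, whereas a cactus on at least two vertices has two disjoint loops. ∎

### 9) Evaluating the products

Before acceptance, $Z(C_j)$ is a continuous image of a cube and omits $1$. Hence $K_j$ is a closed sector. As long as it misses $-1$, its directions form a closed subinterval of $(-\pi,\pi)$.

In a product of at least two sets $W_j$, it suffices to use the two bounding rays of each $K_j$. To see this, suppose $w_1w_2=c\ne0$ with $w_j\in W_j$. The set $S=c(1+K_2)$ is connected and unbounded, and it meets the compact set $W_1$. It therefore meets $\partial W_1$. Since $\partial W_1$ is connected and contains $0\notin S$, it meets $\partial S$. Both factors can thus be chosen on their boundaries. Apply this to successive pairs.

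After inversion, these products, like those for braids, are products of rays or segments $J_1,\dots,J_k$. A factor on a line through $0$ contributes at most two arguments, each with an interval of moduli. Every other factor has the form

$$
J_j=\Bigl\{\frac{b_je^{iu}}{\cos(u-\beta_j)}:u\in I_j\Bigr\},
$$

where $b_j>0$ and $I_j$ is a subinterval of $(\beta_j-\pi/2,\beta_j+\pi/2)$. For such factors, put

$$
P_m=\Bigl\{u\in\prod_jI_j:\sum_ju_j=\theta+2\pi m\Bigr\},\qquad
\Psi(u)=\sum_j\log\frac{b_j}{\cos(u_j-\beta_j)}.
$$

Then $\rho e^{i\theta}\in J_1\cdots J_k$ if and only if, for some integer $m$,

$$
P_m\ne\varnothing\qquad\text{and}\qquad\min_{P_m}\Psi\le\log\rho\le\sup_{P_m}\Psi.
$$

Indeed, $P_m$ is convex, and $\Psi$ is continuous and tends to $+\infty$ at an excluded endpoint. As in [5, 7], convexity locates the extremes. At the minimum, the numbers $u_j-\beta_j$ equal one common value, truncated to their permitted intervals. The supremum, possibly infinite, is the largest value at a vertex of $\overline{P_m}$.

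### 10) Sharpness: proof of Theorem 4

A skeleton has no contractible arc, so each proper minor is a minor of a proper subpattern. By strong connectivity and the proof of Lemma 1, a singular proper minor gives a zero on the boundary of the cube. It suffices to exclude such zeros.

*Part 1.* For the rose, $B(H)$ is planar and its arc edges form a single cycle. Loop insertion replaces an edge of this cycle by a path of three edges and doubles the middle one. Both properties therefore hold for every cactus.

Kasteleyn's theorem [16] states that the edges of a planar bipartite graph with a perfect matching can be signed so that all perfect matchings contribute with the same sign to the determinant. Give parallel edges equal signs. After changing signs of rows, all diagonal edges have sign $+1$. Let $\sigma_e$ be the signs of the arc edges, and put $a_e=-\sigma_e\lambda^{-\ell_e}$. Then

$$
D=\sum_N\ \prod_{\text{arc edges }e\in N}p_ea_e,
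\tag{9}
$$

where $N$ ranges over the perfect matchings of $B(H)$.

Let $H$ have $n$ vertices. Its arc edges split into two perfect matchings $X$ and $Y$, and these are the only ones without a diagonal edge. Put $\eta=\pi/(4n)$. Prescribe the argument $\eta$ for $a_e$ on $X$ and $-\eta$ on $Y$. For one edge $e_0\in X$, add $\pi-(2n-\tfrac12)\eta$ to the prescribed argument.

An irrational rotation visits every interval with bounded gaps. There is thus an $L_0$ such that, for every $L\geq1$, lengths in $[L,L+L_0]$ achieve all prescribed arguments with error less than $\eta/(10n)$.

Up to an error less than $\eta/10$, the term of $e^{in\eta}D$ belonging to $N$ has argument

$$
\eta\bigl(n+|N\cap X|-|N\cap Y|\bigr)+\mathbf 1_{e_0\in N}\bigl(\pi-(2n-\tfrac12)\eta\bigr).
$$

This is $0$ for $Y$ and $\pi+\eta/2$ for $X$. For every other matching it lies in $[\eta,\pi-\eta/2]$.

On the boundary of the cube, the term of $X$ or that of $Y$ vanishes. The remaining terms lie in a sector of opening less than $\pi$, and the diagonal term is nonzero. Hence $D\ne0$ there. This uses only $\arg\lambda$, so it holds along the entire ray. It also shows that on the boundary, $e^{in\eta}D$ has a continuous argument with values in $[-\eta/10,\pi+6\eta/10]$.

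Now give weight $t$ to all arcs of $X$ and $1-t$ to all arcs of $Y$. Write $A_X,A_Y$ for the products of the $a_e$ over these matchings. Uniformly for $0\le t\le1$, as $L\to\infty$,

$$
D=t^nA_X+(1-t)^nA_Y+O\bigl(|\lambda|^{-(n-1)L}\bigr).
$$

Both $A_X$ and $A_Y$ have modulus at least $|\lambda|^{-nL}$. Their arguments differ by some $\Delta\in[\pi+3\eta/10,\pi+7\eta/10]$. The main term therefore has modulus at least $c|\lambda|^{-nL}$, with $c>0$ independent of $L$.

As $t$ goes from $0$ to $1$, the argument of $D$ changes by $\Delta-2\pi+o(1)$. Since $n\ge2$, the same endpoints can be joined within the boundary of the cube. Along that path the change is $\Delta+o(1)$. For large $L$, the two paths form a loop on which $D$ has nonzero winding number. The cube is contractible, so it contains a zero. The winding number is unchanged for nearby $\lambda$, and hence $\lambda$ is interior to $\Theta(H)$.

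*Part 2.* By continuity, choose $\varphi\in(3\pi/10,2\pi/5)$ with $\cos5\varphi=\cos^5\varphi$. Put $\lambda^{-1}=1+i\tan\varphi$. Then $\lambda^{-1}$ and $\lambda^{-5}$ have real part $1$ and imaginary parts of opposite signs.

Give each pair of parallel arcs the lengths $1$ and $5$. Every factor in the braid equation has real part $1$, so their product equals $1$ exactly when each factor equals $1$. This gives a unique zero, and it lies in the interior of the cube. ∎
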